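# On the Worst-Case Smallest Singular Value of Non-Centered Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X=M+W\in\mathbb R^{N\times d}$ with $N\ge d$, where $M$ is non-random and the entries of $W$ are i.i.d. sub-Gaussian with mean zero and variance one. For Gaussian noise, $\sigma_{\min}(X)$ has lower bounds that do not depend on $M$. For discrete noise and $N$ close to $d$, a suitable $M$ makes $\sigma_{\min}(X)$ arbitrarily small with constant probability. How large can this probability be? Fix $N-d$ and take the worst case over $d$ and $M$. We show that the probability that $\sigma_{\min}(X)\le\varepsilon(\sqrt N-\sqrt{d-1})$ converges, as $\varepsilon\to0$, to the worst-case probability that $X$ is exactly rank deficient. In particular, the limit vanishes if and only if the noise has no atoms. For random signs and any square $M$, we obtain $\sigma_{\min}(X)\ge c/\sqrt d$ with probability at least $0.288$, a number that cannot be raised to $0.34$. For noise uniform on $q$ equally spaced points, we show that the worst-case tail is $(\Theta(\varepsilon+1/q))^{N-d+1}$ for all $N\ge d$ and $\varepsilon\le1$. An example shows that the limit theorem fails for heavy-tailed noise.

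## 1 Introduction

We study the design matrix whose rows are $x_i=\mu_i+w_i\in\mathbb R^d$, with fixed means $\mu_i$:

$$X=M+W\in\mathbb R^{N\times d},\qquad m:=N-d+1\ge1. \tag{1.1}$$

Unless stated otherwise, the entries of $W$ are independent copies of a random variable $\xi$ with

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb Ee^{\xi^2/K^2}\le2. \tag{1.2}$$

We write $p=\max_a\mathbb P(\xi=a)<1$. When $M=0$, the natural scale of $\sigma_{\min}(X)$ is $\sqrt N-\sqrt{d-1}$ [6], which lies between $m/(2\sqrt N)$ and $m/\sqrt N$.

Tu [14] showed that for Gaussian noise and $N\ge2d$, every $M$ satisfies $\mathbb E\sigma_{\min}(X)\ge\sqrt{N-d}-\sqrt d-1$. He also showed that no uniform bound survives when the means may adapt to past noise. We ask how far the positive result extends, both in the law of the noise and in the shape of the matrix.

Two extensions are known. For tall matrices, $N\ge(1+\delta)d$, Tikhomirov [11] proved a bound uniform in $M$ assuming only anti-concentration; see also Oliveira [5]. For square matrices, the bound $\mathbb P(\sigma_{\min}(X)\le\varepsilon/\sqrt d)\le C\varepsilon$ holds uniformly in $M$ for Gaussian noise [9], and for rows whose three-dimensional marginals have bounded, rapidly decaying densities [12].

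For square matrices with discrete noise this bound is false, by examples of Tao and Vu [10] and of Rudelson (see [3] and the survey [13]). Results in this regime have accordingly restricted $M$. The bounds in [10] deteriorate polynomially with $\|M\|$. Jain, Sah and Sawhney [3] reach the scale $1/\sqrt d$ when a constant fraction of the singular values of $M$ are $O(\sqrt d)$.

We place no restriction on $M$. Section 2 shows that, in the worst case, near-singularity at the optimal scale is no more likely than exact singularity. Section 3 gives tail bounds for all $N\ge d$, together with examples that limit them. Combining the two sections gives

$$\mathbb E\sigma_{\min}(X)\ge c_\xi(\sqrt N-\sqrt{d-1})\quad\text{for all }N\ge d\text{ and all }M. \tag{1.3}$$

Throughout, $C,c>0$ depend only on $K$ and may change from line to line. For $J\subseteq[d]$, $X_J$ consists of the columns in $J$ and $Y_J$ consists of the remaining columns.

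## 2 The Worst-Case Failure Probability

Define

$$\pi_m:=\sup_{d\ge1}\ \sup_{M\in\mathbb R^{(d+m-1)\times d}}\mathbb P\big(\operatorname{rank}(M+W)<d\big).$$

**Theorem 2.1.** *Assume (1.2), fix $m\ge1$, and let $N=d+m-1$. Then*

$$\lim_{\varepsilon\downarrow0}\ \sup_{d,M}\ \mathbb P\Big(\sigma_{\min}(X)\le\varepsilon(\sqrt N-\sqrt{d-1})\Big)=\pi_m, \tag{2.1}$$

*and*

$$p^m\le\pi_m\le1-\prod_{j\ge m}(1-p^j). \tag{2.2}$$

The bounds (2.2) are elementary, and they determine $\pi_m$ within a factor $1/(1-p)$. The content of the theorem is (2.1). It shows that $(\sqrt N-\sqrt{d-1})/\sigma_{\min}(X)$ is tight, uniformly in $d$ and $M$, exactly when $\xi$ has no atoms. No density is required.

For random signs, $\prod_{j\ge1}(1-2^{-j})>0.2887$. Hence there is an absolute $c>0$ such that every square $M$ satisfies

$$\mathbb P\big(\sigma_{\min}(M+W)\ge c/\sqrt d\big)\ge0.288.$$

If $M$ is the $3\times3$ all-ones matrix, then $X/2$ is a uniform $0/1$ matrix, which is invertible with probability $174/512<0.34$. We do not determine $\pi_1$ more precisely. One step of the proof uses compactness, so $c$ is not explicit.

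The identity (2.1) needs fixed means. In Tu's adapted Gaussian example [14, Theorem 3.1], the rank is almost surely full, yet $\sigma_{\min}$ can be arbitrarily small with probability $9/10$.

### 2.1 Reduction to a Few Columns

We first record a standard fact. Let $w$ have i.i.d. coordinates distributed as $\xi$, and let $w_S$ be $w$ with the coordinates outside $S$ set to zero.

**Lemma 2.2.** *Let $0\preceq B\preceq I$, $\zeta=(\mu+w_S)^{\mathsf T}B(\mu+w_S)$, and $D=\mathbb E\zeta=\operatorname{tr}B_{SS}+\mu^{\mathsf T}B\mu$. Then $\operatorname{Var}\zeta\le CD$ and $\mathbb P(\zeta\le D/2)\le4e^{-cD}$.*

*Proof.* We have $\|B_{SS}\|_F^2\le D$ and $\|B\mu\|^2\le D$, which gives the variance bound. For the tail, apply the Hanson–Wright inequality [7] to $w_S^{\mathsf T}Bw_S$ and the sub-Gaussian tail bound to $2\langle B\mu,w_S\rangle$, each at deviation $D/4$. ∎

Rudelson and Vershynin [6] reduce to a block of columns after showing that the least singular vector is spread out. For general $M$ it need not be, and a union bound over blocks loses a factor of up to $d$. The next result replaces the union bound by random weights of bounded total mean.

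Fix $1\le\ell\le d$. Cover $[d]$ by $\lceil d/\ell\rceil$ blocks $J$ of size $\ell$, with each index in at most two blocks. Let $P_J$ be the orthogonal projection onto $\ker Y_J^{\mathsf T}$. Its rank is at least $m+\ell-1$.

**Proposition 2.3.** *Let $0<\tau\le\sqrt{m+\ell-1}/16$. For each block $J$ there are a weight $\omega_J\ge0$ and finitely many matrices $B_{J,0},B_{J,1},\dots$, all functions of $Y_J$, such that*

$$\sum_J\mathbb E\omega_J\le32,\qquad P_J\preceq B_{J,j}\preceq I,\qquad \operatorname{tr}B_{J,j}\ge m+j,$$

*and*

$$\mathbf 1\Big\{\sigma_{\min}(X)\le\tau\sqrt{\ell/(8d)}\Big\}\le C\sum_J\omega_J\sum_jD_{J,j}^2\,\mathbf 1_{\mathcal H_{J,j}}. \tag{2.3}$$

*Here $D_{J,j}=\operatorname{tr}B_{J,j}+\lambda_{\min}(M_J^{\mathsf T}B_{J,j}M_J)$, and $\mathcal H_{J,j}$ is the event that some unit $u\in\mathbb R^\ell$ satisfies*

$$\|P_JX_Ju\|\le\tau,\qquad\|B_{J,j}^{1/2}X_Ju\|\le\sqrt{D_{J,j}}/16.$$

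*Proof.* For $\eta>0$ let $R(\eta)=\eta(X^{\mathsf T}X+\eta I)^{-1}$, and put

$$\rho_i=\sup_{\eta>0}\frac{R_{ii}(\eta)}{(1+\operatorname{tr}R(\eta))^2}.$$

Every $R_{ii}$ is non-decreasing in $\eta$. So on the range of $\eta$ where $2^k\le1+\operatorname{tr}R(\eta)<2^{k+1}$, the suprema of the $R_{ii}$ sum to at most $2^{k+1}$. Hence, deterministically,

$$\sum_i\rho_i\le\sum_{k\ge0}2^{k+1}4^{-k}=4.$$

Fix $J$ and define

$$B(\eta)=\eta(Y_JY_J^{\mathsf T}+\eta I)^{-1},\qquad b(\eta)=\operatorname{tr}B(\eta),\qquad D(\eta)=b(\eta)+\lambda_{\min}(M_J^{\mathsf T}B(\eta)M_J).$$

Then $P_J\preceq B(\eta)\preceq I$, so $b\ge m+\ell-1$. Since $N\ge d$ and $XX^{\mathsf T}\succeq Y_JY_J^{\mathsf T}$, we also have $\operatorname{tr}R\le b$. Set

$$\omega_J=\sup_{\eta>0}\frac{\eta}{(\eta+D(\eta))\,b(\eta)^2}.$$

Letting $\eta\to\infty$ shows that $\omega_J\ge N^{-2}$. The Schur complement formula gives $R_{JJ}=\eta(\eta I+X_J^{\mathsf T}BX_J)^{-1}$, and $\mathbb E[\lambda_{\min}(X_J^{\mathsf T}BX_J)\mid Y_J]\le D$. By Jensen's inequality, $\mathbb E[\operatorname{tr}R_{JJ}\mid Y_J]\ge\eta/(\eta+D)$. Thus $\omega_J\le4\sum_{i\in J}\mathbb E[\rho_i\mid Y_J]$, and $\sum_J\mathbb E\omega_J\le32$.

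Let $\eta_0=\tau^2\ell/(8d)$. For each integer $j\ge1$ with $b(\eta_0)+j<N$, define $\eta_j$ by $b(\eta_j)=b(\eta_0)+j$. Put $B_{J,j}=B(\eta_j)$.

Suppose that a unit vector $v$ has $\|Xv\|^2\le\eta_0$. Call $J$ heavy if $\|v_J\|^2\ge\ell/(4d)$. The sum of $\|v_J\|^2$ over heavy blocks is at least $1/2$. For a heavy $J$, let $x=X_Jv_J/\|v_J\|$. The identity $y^{\mathsf T}B(\eta)y=\min_z\{\|y+Y_Jz\|^2+\eta\|z\|^2\}$ gives

$$\|v_J\|^2\big(\eta_0+x^{\mathsf T}B(\eta_0)x\big)\le\|Xv\|^2+\eta_0\le2\eta_0. \tag{2.4}$$

In particular, $\|P_Jx\|^2\le x^{\mathsf T}B(\eta_0)x\le\tau^2\le D(\eta_0)/256$.

Let $j$ be the largest index with $x^{\mathsf T}B(\eta_j)x\le D(\eta_j)/256$. Then $\mathcal H_{J,j}$ holds. The ratio $\eta/(\eta+x^{\mathsf T}B(\eta)x)$ is non-decreasing in $\eta$. So if $\eta_{j+1}$ is defined, (2.4) gives

$$\|v_J\|^2\le\frac{2\eta_{j+1}}{\eta_{j+1}+D(\eta_{j+1})/256}\le512\,\omega_J\,(b(\eta_j)+1)^2.$$

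Otherwise $N\le b(\eta_j)+1$, and the same bound follows from $\omega_J\ge N^{-2}$. Since $b(\eta_j)+1\le2D_{J,j}$, summing over heavy blocks proves (2.3). ∎

### 2.2 Proof of Theorem 2.1

For the lower bound in (2.2), take $d=1$ and let every entry of $M$ equal $-a$, where $\mathbb P(\xi=a)=p$. The upper bound is Odlyzko's argument [4]. A subspace of dimension $i-1$ is parametrized by some $i-1$ coordinates. So if the first $i-1$ columns are linearly independent, the next lies in their span with probability at most $p^{N-i+1}$.

The limit in (2.1) is clearly at least $\pi_m$. For the converse, since $m$ is fixed, it suffices to treat the threshold $\varepsilon/\sqrt d$. We distinguish two cases according to the size of

$$T(\eta):=\operatorname{tr}(X^{\mathsf T}X+\eta I)^{-1}$$

at a large constant $\eta$. When $T(\eta)$ is not small, many noise entries matter and their atoms are averaged out. When it is small, we isolate boundedly many columns whose noise has almost its original law.

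**Lemma 2.4.** *For each $\delta\in(0,1)$ there are $\eta\ge1$ and $\varepsilon>0$, depending only on $\delta,m,K$, such that*

$$\mathbb P\big(\sigma_{\min}(X)\le\varepsilon/\sqrt d,\ T(\eta)\ge\delta^2\big)\le\delta.$$

*Proof.* We will choose $\alpha\in(0,1)$ small and then $\eta$ large. Put $\tau=\eta^{-1/8}$ and $\varepsilon=\tau/\sqrt8$. Call a unit vector $u\in\mathbb R^N$ concentrated if $\sup_t\mathbb P(|\langle u,w\rangle-t|\le\tau)\ge\alpha$.

For $\kappa\ge\tau$, let $u^{\le\kappa}$ retain only the coordinates of $u$ of modulus at most $\kappa$. Applying the Berry–Esseen theorem to these coordinates shows that a concentrated $u$ has $\|u^{\le\kappa}\|\le C\kappa/\alpha$. Taking $\kappa=c_1\alpha$ for a small constant $c_1$, and then $\kappa=\tau$, gives

$$\|u\|_\infty\ge c_1\alpha,\qquad|\langle u,z\rangle|\le\frac{\|z\|_\infty}{\tau}+\frac{C\tau}{\alpha}\|z\|\quad\text{for all }z. \tag{2.5}$$

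For a row index $a$, let $\mathcal A_a$ be the event that $T(\eta)\ge\delta^2$ and some concentrated $u$ has $\|X^{\mathsf T}u\|\le1$ and $|u_a|\ge c_1\alpha$. Write row $a$ as $y=\mu+w$, and let $Z$ be $X$ with that row set to zero. Condition on $Z$ and put

$$B=(Z^{\mathsf T}Z+I)^{-1},\qquad G=(Z^{\mathsf T}Z+\eta I)^{-1},\qquad D=\operatorname{tr}B+\mu^{\mathsf T}B\mu.$$

We bound $\mathbb P(\mathcal A_a\mid Z)$ in two ways, both starting from $u_ay=X^{\mathsf T}u-Z^{\mathsf T}u$.

First, $\|B^{1/2}Z^{\mathsf T}\|\le1$, so $|u_a|\,\|B^{1/2}y\|\le2$ on $\mathcal A_a$. Lemma 2.2 then gives $\mathbb P(\mathcal A_a\mid Z)\le C_\alpha e^{-cD}$.

Second, take the inner product with $Gw$ and set $z=ZGw$. Since $\operatorname{tr}G\ge T(\eta)$, (2.5) shows that on $\mathcal A_a$,

$$c_1\alpha\delta^2\le|\langle y,Gw\rangle-\operatorname{tr}G|+\|Gw\|+\frac{\|z\|_4}{\tau}+\frac{C\tau}{\alpha}\|z\|.$$

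Because $G^2\preceq B/\eta$, the first two terms have second moments at most $CD/\eta$. Because $\|ZG\|_F^2\le D$ and $\|ZG\|^2\le1/\eta$, we have $\mathbb E\|z\|^2\le D$ and $\mathbb E\|z\|_4^4\le CD/\eta$. The right side therefore has mean at most $C\tau\sqrt{1+D}/\alpha$. Markov's inequality gives $\mathbb P(\mathcal A_a\mid Z)\le C_{\alpha,\delta}\,\tau\sqrt{1+D}$.

The geometric mean of the two bounds is at most $C_{\alpha,\delta}\sqrt\tau\,(1+D)^{-2}$. Now $T(1)\le D$ and $[(XX^{\mathsf T}+I)^{-1}]_{aa}=(1+y^{\mathsf T}By)^{-1}$. By Jensen's inequality,

$$(1+D)^{-2}\le\mathbb E\left[\frac{[(XX^{\mathsf T}+I)^{-1}]_{aa}}{1+T(1)}\ \middle|\ Z\right].$$

The numerators sum over $a$ to $T(1)+m-1$. Hence $\sum_a\mathbb P(\mathcal A_a)\le C_{\alpha,\delta}\,m\sqrt\tau$.

Finally, apply Proposition 2.3 with $\ell=1$. Choose a unit vector $\nu_i\in\ker Y_i^{\mathsf T}$ as a function of $Y_i$. On $\mathcal H_{i,j}$ we have $\|X^{\mathsf T}\nu_i\|=|\langle\nu_i,X_i\rangle|\le\tau$. So if $T(\eta)\ge\delta^2$ and no $\mathcal A_a$ occurs, only those $i$ for which $\nu_i$ is not concentrated contribute to (2.3). For such $i$, Lemma 2.2 gives

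$$\mathbb P(\mathcal H_{i,j}\mid Y_i)\le\min\{\alpha,4e^{-cD_{i,j}}\}\le2\sqrt\alpha\,e^{-cD_{i,j}/2}.$$

Since $D_{i,j}\ge1+j$, the probability in the lemma is at most $C\sqrt\alpha+C_{\alpha,\delta}\,m\sqrt\tau$. Choose $\alpha$, and then $\eta$, to make this at most $\delta$. ∎

For the second case we use a regularized form of volume sampling [2]. Given $X$, draw $J\subseteq[d]$ with

$$\mathbb P(J=S\mid X)=\frac{\eta^{|S|}\det(Y_S^{\mathsf T}Y_S)}{\det(X^{\mathsf T}X+\eta I)}.$$

Expanding $\det(X^{\mathsf T}X+\eta\operatorname{diag}(z))$ shows that this is a probability distribution, with generating function $\det(I+R(\eta)\operatorname{diag}(z_i-1))$. In particular, for $F\subseteq[d]$,

$$\mathbb E[\,|J|\mid X]=\eta T(\eta),\qquad\mathbb P(J\cap F=\emptyset\mid X)=\det(I-R(\eta)_{FF}). \tag{2.6}$$

Although $J$ depends on $X$, selecting it barely affects the noise in the selected columns.

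**Lemma 2.5.** *The conditional law of $W_J$ given $(J,Y_J)$ is within total variation distance $C\sqrt{|J|/\eta}$ of the law of a matrix of independent copies of $\xi$.*

*Proof.* Given $J=S$ and $Y_S$, the density of $W_S$ with respect to the product law is proportional to $e^{-f}$, where $f=\log\det(X^{\mathsf T}X+\eta I)$. All expectations below are under the product law.

As a function of one column $x$, $f$ equals a constant plus $\log(\eta+\zeta)$, where $\zeta=x^{\mathsf T}Bx$ and $0\preceq B\preceq I$. Let $\mathbb E_x$ average over this column, and put $D=\mathbb E_x\zeta$. By Jensen's inequality and Lemma 2.2,

$$\mathbb E_xe^{-(f-\mathbb E_xf)}\le\mathbb E_x\frac{\eta+D}{\eta+\zeta}=1+\mathbb E_x\frac{(\zeta-D)^2}{(\eta+D)(\eta+\zeta)}\le1+\frac C\eta.$$

Reveal the columns in $S$ one at a time. Each increment of the Doob martingale of $f$ is an average of $f-\mathbb E_xf$ over the later columns, so by convexity it obeys the same bound. Thus $\log\mathbb Ee^{-(f-\mathbb Ef)}\le C|S|/\eta$. The left side is the relative entropy of the product law with respect to the conditional law. Pinsker's inequality finishes the proof. ∎

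It remains to handle boundedly many columns. For $n=m+\ell-1$, let $\beta_\ell(\tau)$ be the supremum of $\mathbb P(\sigma_{\min}(M'+U^{\mathsf T}W')\le\tau)$ over all $N\ge n$, all $U\in\mathbb R^{N\times n}$ with orthonormal columns, and all $M'\in\mathbb R^{n\times\ell}$. Here $W'$ is an $N\times\ell$ matrix of independent copies of $\xi$.

**Lemma 2.6.** *For each fixed $\ell$, $\lim_{\tau\downarrow0}\beta_\ell(\tau)\le\pi_m$.*

*Proof.* Take $\tau_k\to0$ and $U_k,M_k'$ along which the probabilities approach this limit. We pass to subsequences freely.

Order the rows $u_{k,a}$ of $U_k$ by decreasing norm and pad with zero rows, so that $\|u_{k,a}\|^2\le n/a$. Assume $u_{k,a}\to u_a$ for each $a$. Then $I-\sum_au_au_a^{\mathsf T}\succeq0$, and we write this matrix as $\sum_{b\le n}h_bh_b^{\mathsf T}$. The characteristic function of $\xi$ is $\exp(-t^2/2+o(t^2))$ near zero. Using this on the rows with large index gives

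$$\Xi_k:=U_k^{\mathsf T}W_k'\ \Longrightarrow\ \Xi:=\sum_au_aw_a^{\mathsf T}+\sum_bh_bg_b^{\mathsf T}.$$

Here $w_a\in\mathbb R^\ell$ has i.i.d. coordinates distributed as $\xi$, $g_b\sim\mathcal N(0,I_\ell)$, and all these vectors are independent. By Skorokhod's theorem we may assume $\Xi_k\to\Xi$ almost surely.

The graphs of the $M_k'$ are $\ell$-dimensional subspaces of $\mathbb R^\ell\times\mathbb R^n$, and we may assume that they converge to a subspace $\Lambda$. Let $V$ be the projection of $\Lambda$ to $\mathbb R^\ell$, and put $\ell'=\dim V$. The space $V'=\{y:(0,y)\in\Lambda\}$ has dimension $\ell-\ell'$. There is a matrix $M_0$ such that $y-M_0v\in V'$ for all $(v,y)\in\Lambda$. Let the columns of $V_0$ and $U_0$ be bases of $V$ and $(V')^\perp$, respectively.

Suppose that $\sigma_{\min}(M_k'+\Xi_k)\le\tau_k$ infinitely often. Then $(v,-\Xi v)\in\Lambda$ for some unit vector $v$. Hence $\ell'\ge1$, and the $(m+\ell'-1)\times\ell'$ matrix $U_0^{\mathsf T}(M_0+\Xi)V_0$ is rank deficient. By the reverse Fatou lemma, it suffices to bound the probability of this last event by $\pi_m$.

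The vectors $U_0^{\mathsf T}u_a$ and $U_0^{\mathsf T}h_b$ span $\mathbb R^{m+\ell'-1}$. Select a basis among them, and select $\ell'$ linearly independent rows of $V_0$. Condition on all coordinates of the $w_a$ and $g_b$ outside the corresponding $(m+\ell'-1)\times\ell'$ array $W''$. Up to invertible left and right factors, our matrix is then $M''+W''$ with $M''$ fixed.

Some rows of $W''$ may be Gaussian. Given the other rows, the sum of the squared maximal minors is a polynomial in the Gaussian entries, so it vanishes either identically or with probability zero. Replacing these entries by copies of $\xi$ therefore cannot decrease the probability of rank deficiency. That probability is thus at most $\pi_m$. ∎

We now finish the proof of (2.1). Fix $\delta\in(0,1)$, take $\eta$ from Lemma 2.4, let $\varepsilon$ be small, and draw $J$ as above. Suppose that $\sigma_{\min}(X)\le\varepsilon/\sqrt d$ and $T(\eta)<\delta^2$.

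Let $v$ be a least right singular vector, and put $F=\{i:v_i^2\ge\varepsilon/d\}$. Then $\|v_F\|^2\ge1-\varepsilon$ and $(1-\varepsilon^2)vv^{\mathsf T}\preceq R(\eta)\preceq I$. By (2.6),

$$\mathbb P(J\cap F=\emptyset\mid X)\le1-\|R(\eta)_{FF}\|\le2\varepsilon,\qquad\mathbb P(|J|>\delta\eta\mid X)\le\delta.$$

Outside these two events, $1\le|J|\le\delta\eta$ and $\|v_J\|\ge\sqrt{\varepsilon/d}$. As a function of $(J,Y_J)$, choose $U$ with $m+|J|-1$ orthonormal columns in $\ker Y_J^{\mathsf T}$. Since $U^{\mathsf T}X_Jv_J=U^{\mathsf T}Xv$, we get $\sigma_{\min}(U^{\mathsf T}X_J)\le\sqrt\varepsilon$. Lemmas 2.4 and 2.5 now give

$$\mathbb P\big(\sigma_{\min}(X)\le\varepsilon/\sqrt d\big)\le2\delta+2\varepsilon+C\sqrt\delta+\max_{1\le\ell\le\eta}\beta_\ell(\sqrt\varepsilon).$$

The right side does not depend on $d$ or $M$. Let $\varepsilon\to0$ using Lemma 2.6, and then let $\delta\to0$. ∎

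## 3 The Lower Tail

We now allow $m$ to vary. Define the weighted concentration function

$$Q(\varepsilon):=\sup_a\mathbb E\big[e^{\xi^2/K^2}\mathbf 1\{|\xi-a|\le\varepsilon\}\big].$$

If $|\xi|\le K$, this is within a factor $e$ of the Lévy concentration function. In general, $c\varepsilon\le Q(\varepsilon)\le2$ for $\varepsilon\le1$, and $Q(k\varepsilon)\le kQ(\varepsilon)$ for integers $k\ge1$.

**Theorem 3.1.** *Assume (1.2). For all $N\ge d$, all $M$, and all $\varepsilon\in(0,1]$,*

$$\mathbb P\Big(\sigma_{\min}(X)\le\varepsilon(\sqrt N-\sqrt{d-1})\Big)\le(CQ(\varepsilon))^m\Big(\frac{Q(\varepsilon)}\varepsilon\Big)^{m-1}. \tag{3.1}$$

*Moreover, for $\varepsilon\le c$ this probability is at most $Ce^{-cm}$.*

The last assertion gives (1.3) for large $m$, and Theorem 2.1 gives it for the finitely many remaining $m$. The next theorem shows what cannot be improved.

**Theorem 3.2.** *(a) Assume (1.2). For all $N\ge d$ and $\varepsilon\in(0,1]$, the supremum over $M$ of the probability in (3.1) is at least $\max\{p^m,(c\varepsilon)^m\}$.*

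*(b) There is a heavy-tailed law with bounded density such that, for infinitely many $N=d$, some multiple $M$ of the identity satisfies $\mathbb P(\sigma_{\min}(M+W)\le2/d)\ge1/20$.*

In (b) we have $\pi_1=0$, so (2.1) fails without a tail assumption.

**Corollary 3.3.** *Let $\xi$ be uniform on $q\ge2$ equally spaced points, with mean zero and variance one. There are absolute constants $c,C>0$ such that for all $N\ge d$ and $\varepsilon\in(0,1]$,*

$$\big(c(\varepsilon+1/q)\big)^m\le\sup_M\mathbb P\Big(\sigma_{\min}(X)\le\varepsilon(\sqrt N-\sqrt{d-1})\Big)\le\big(C(\varepsilon+1/q)\big)^m.$$

Indeed, we may take $K=3$, and then $Q(\varepsilon)\le2(\varepsilon+1/q)$. Apply (3.1) at $\max\{\varepsilon,1/q\}$ for the upper bound, and Theorem 3.2(a) for the lower bound. In particular, $\log_2(1/\delta)+O(1)$ random bits per entry give $\sigma_{\min}\ge c\delta/\sqrt d$ with probability $1-\delta$, for square $M$ of any dimension and any norm.

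### 3.1 Proof of Theorem 3.1

We need to bound the events $\mathcal H_{J,j}$ while gaining from both of their defining inequalities. We start from the following result.

**Theorem 3.4** (Rudelson and Vershynin [8, Corollary 1.4])**.** *Suppose that $w$ has independent coordinates with $\sup_t\mathbb P(|w_a-t|\le\varepsilon)\le\theta$ for every $a$. If $\Pi$ is an orthogonal projection of rank $n$, then $\sup_y\mathbb P(\|\Pi w-y\|\le\varepsilon\sqrt n)\le(C_0\theta)^n$, where $C_0$ is absolute.*

The second estimate below resembles the negative correlation inequalities of Campos, Jenssen, Michelen and Sahasrabudhe [1], but it involves no arithmetic structure. We abbreviate $Q=Q(\varepsilon)$.

**Lemma 3.5.** *Let $w$ have i.i.d. coordinates distributed as $\xi$. Let $\Pi$ be an orthogonal projection of rank $n\ge1$, and let $\mathcal E=\{\|\Pi(\mu+w)\|\le\varepsilon\sqrt n\}$. Let $0\preceq B\preceq I$ and $D=\operatorname{tr}B+\mu^{\mathsf T}B\mu$. Then, for constants $\lambda,C_1>0$ depending only on $K$,*

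$$\mathbb E\big[e^{\lambda w^{\mathsf T}Bw}\mathbf 1_{\mathcal E}\big]\le(CQ)^ne^{C_1\operatorname{tr}B}, \tag{3.2}$$

$$\mathbb P\big(\mathcal E,\ \|B^{1/2}(\mu+w)\|\le\sqrt D/4\big)\le(CQ)^ne^{-cD}. \tag{3.3}$$

*Proof.* Fix a vector $h$. Put $f_a(t)=e^{h_at}$ if $|h_a|\le1$, and $f_a(t)=e^{t^2/K^2}$ otherwise. Then

$$e^{h_at}\le e^{K^2h_a^2/4}f_a(t),\qquad1\le\mathbb Ef_a(\xi)\le e^{Ch_a^2},\qquad f_a(t)\le Ce^{t^2/K^2}.$$

Tilt the law of each $w_a$ by $f_a/\mathbb Ef_a(\xi)$. The coordinates remain independent, and Theorem 3.4 applies with $\theta=CQ$. Hence

$$\mathbb E\big[e^{\langle h,w\rangle}\mathbf 1_{\mathcal E}\big]\le(CQ)^ne^{C\|h\|^2}.$$

Averaging over $h\sim\mathcal N(0,2\lambda B)$ with $\lambda$ small proves (3.2).

For (3.3), let $\gamma=\min\{1/8,\lambda/(128C_1)\}$. If $D\le n/\gamma$, the claim follows from $\mathbb P(\mathcal E)\le(CQ)^n$ by enlarging $C$. So assume $D>n/\gamma$.

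Write $\Pi=UU^{\mathsf T}$, where $U$ has orthonormal columns. Let $S$ contain each coordinate independently with probability $\gamma$. Let $U_S$ consist of the rows of $U$ in $S$, and put $\Delta=\det(U_S^{\mathsf T}U_S)$. The Cauchy–Binet formula gives

$$\mathbb E\Delta=\gamma^n,\qquad\mathbb E[\Delta\operatorname{tr}B_{SS}]\le\gamma^n(n+\gamma\operatorname{tr}B)\le2\gamma^{n+1}D.$$

Thus $\mathbb E[\Delta(1-\operatorname{tr}B_{SS}/(4\gamma D))]\ge\gamma^n/2$. We may therefore fix $S$ with $\Delta\ge\gamma^n/2$ and $\operatorname{tr}B_{SS}\le4\gamma D$.

Write $U_S=V(U_S^{\mathsf T}U_S)^{1/2}$, where $V$ has orthonormal columns. Given $w_{S^c}$, the event $\mathcal E$ confines $V^{\mathsf T}w_S$ to an ellipsoid. Its semi-axes are at least $\varepsilon\sqrt n$, and its volume is $\Delta^{-1/2}$ times that of a ball of radius $\varepsilon\sqrt n$. It is thus covered by $3^n\Delta^{-1/2}\le C^n$ such balls, and (3.2) applies to $w_S$ on each of them.

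On the event in (3.3), either $\|B^{1/2}(\mu+w_{S^c})\|^2\le D/4$ or $w_S^{\mathsf T}Bw_S\ge D/16$. The first alternative depends only on $w_{S^c}$. It has probability at most $4e^{-cD}$ by Lemma 2.2, since $D-\operatorname{tr}B_{SS}\ge D/2$. We bound the second by (3.2) and Markov's inequality. The total is at most

$$(CQ)^n\big(4e^{-cD}+e^{4C_1\gamma D-\lambda D/16}\big),$$

and the choice of $\gamma$ gives (3.3). ∎

To pass from one vector to a block, we use a net adapted to the mean, an idea also used in [3].

**Lemma 3.6.** *Let $|J|=\ell\le n$ and $\varepsilon\le1/16$. Let $P\preceq B\preceq I$ be fixed, where $P$ is an orthogonal projection of rank $n$. Put $D=\operatorname{tr}B+\lambda_{\min}(M_J^{\mathsf T}BM_J)$. The probability that some unit $v\in\mathbb R^\ell$ satisfies*

$$\|PX_Jv\|\le\varepsilon\sqrt n,\qquad\|B^{1/2}X_Jv\|\le\sqrt D/16 \tag{3.4}$$

*is at most $(CQ)^n\varepsilon^{1-\ell}e^{-cD}$.*

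*Proof.* For a fixed unit vector $u$, let

$$\mathcal E_u=\{\|PX_Ju\|\le4\varepsilon\sqrt n,\ \|B^{1/2}X_Ju\|\le\sqrt D/4\}.$$

Apply (3.3) to the entries of $W_J$, with the matrices $P\otimes uu^{\mathsf T}$ and $B\otimes uu^{\mathsf T}$. The corresponding value of $D$ is at least the present one, so $\mathbb P(\mathcal E_u)\le(CQ)^ne^{-cD}$.

Let $\Gamma=(P/n+B/D)^{1/2}$. Since $D\ge n$, the matrix $n\Gamma^2/2$ has norm at most $1$ and trace at most $n$. By (3.2) and a $1/2$-net of size $5^\ell$, we get $\mathbb P(\mathcal E_u,\ \|\Gamma W_J\|\ge t)\le(CQ)^ne^{-cnt^2}$. The geometric mean of the two bounds gives

$$\mathbb P(\mathcal E_u,\ \|\Gamma W_J\|\ge t)\le(CQ)^ne^{-cD-cnt^2}\quad\text{for all }t\ge0. \tag{3.5}$$

Define the Euclidean norm $\|u\|_*^2=\|u\|^2+\|\Gamma M_Ju\|^2$. For each integer $t\ge1$, its unit sphere has an $\varepsilon/(6t^2)$-net $\mathcal N_t$ of size at most $2\ell(13t^2/\varepsilon)^{\ell-1}$ [6, Proposition 2.1].

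Suppose that $t-1\le\|\Gamma W_J\|<t$ and that $v$ satisfies (3.4). Then $\|\Gamma X_Jv\|\le1$, so $\|v\|_*\le3t$. Some multiple $u$ of a point of $\mathcal N_t$ thus has $\|u-v\|_*\le\varepsilon/(2t)$. It follows that $\|u\|\ge1/2$ and

$$\|\Gamma X_J(u-v)\|\le2t\|u-v\|_*\le\varepsilon.$$

Hence $\mathcal E_{u/\|u\|}$ holds. By (3.5), the probability in question is at most

$$\sum_{t\ge1}2\ell\,(13t^2/\varepsilon)^{\ell-1}(CQ)^ne^{-cD-cn(t-1)^2}.$$

Since $\ell\le n$ and $\sum_t(t^2e^{-c(t-1)^2})^n\le C^n$, the claim follows. ∎

Now let $\ell\le d$, $\ell\le n\le m+\ell-1$ and $\varepsilon\le1/16$. Apply Proposition 2.3 with $\tau=\varepsilon\sqrt n$. Conditionally on $Y_J$, bound each $\mathcal H_{J,j}$ by Lemma 3.6, with $P$ a rank-$n$ subprojection of $P_J$. Since $D_{J,j}\ge m+j$, this gives

$$\mathbb P\Big(\sigma_{\min}(X)\le\varepsilon\sqrt{n\ell/(8d)}\Big)\le(CQ)^n\varepsilon^{1-\ell}e^{-cm}. \tag{3.6}$$

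For (3.1), take $\ell=\min\{m,d\}$ and $n=m+\ell-1$, so that $n\ell/d\ge m^2/N$. If $\varepsilon\le1/48$, apply (3.6) at $3\varepsilon$ and use $Q\ge c\varepsilon$. If $\varepsilon>1/48$, then (3.1) is trivial for large $C$.

For the last assertion, take $\varepsilon=1/16$, $n=\lfloor c_2m\rfloor$ and $\ell=\min\{n,d\}$, where $c_2$ is a small constant. If $n\ge1$, then $n\ell/d\ge n^2/N$, and the right side of (3.6) is at most $C^ne^{-cm}\le e^{-cm/2}$. If $n=0$, then $m$ is bounded and the assertion is trivial. ∎

### 3.2 Proof of Theorem 3.2

**(a)** Let $\mathbb P(\xi=a)=p$, and take

$$M=\begin{bmatrix}LI_{d-1}&0\\0&-a\mathbf 1_m\end{bmatrix}.$$

With probability $p^m$, the last column of $X$ has the form $(y,0)$ with $y\in\mathbb R^{d-1}$. On this event, $v=(-y/L,1)$ satisfies $Xv\to0$ as $L\to\infty$. This gives the lower bound $p^m$.

For the other bound, it suffices to let $M$ be a standard Gaussian matrix independent of $W$. Write $X=[Y,x]$ with $x=g+w$, and let $P$ be the rank-$m$ projection onto $\ker Y^{\mathsf T}$. Testing on $(-Y^+x,1)$ gives

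$$\sigma_{\min}(X)^2\le\frac{\|Px\|^2}{1+\|Y^+x\|^2}.$$

If $d=1$, the terms involving $Y$ are absent. Otherwise, let $r_i$ be the distance from column $i$ of $Y$ to the span of its other columns. Then $\mathbb Er_i^2=2(m+1)\le4m$, and

$$\|Y^+\|_F^2=\sum_ir_i^{-2}\ge(d-1)^2\Big/\sum_ir_i^2.$$

By Markov's inequality, with probability at least $1/2$ we have both $\|Y^+\|_F^2\ge(d-1)/(16m)$ and $\|Pw\|^2\le4m$.

Condition on such $Y$ and $w$. The vectors $Y^+g$ and $Pg$ are independent. The Paley–Zygmund inequality gives $\|Y^+x\|^2\ge\|Y^+\|_F^2/2$ with probability at least $1/12$. Bounding the Gaussian density from below gives $\|Px\|\le\varepsilon\sqrt m/12$ with probability at least $(c\varepsilon)^m$. When both occur, $\sigma_{\min}(X)\le\varepsilon m/(2\sqrt N)$, as required.

**(b)** Let $n_1=10$ and $n_{k+1}=n_k^4$. Let $0=a_0<a_1<\cdots$ increase rapidly, as specified below. With probability $1/(2n_k)$, let $\xi$ be uniform on $[a_k,a_k+1/n_k]$, and call such a value level $k$. With the remaining probability, let $\xi$ be uniform on $[-1,0]$. The density is at most one.

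Take $N=d=n_k$ and $M=-a_kI$. Let $A$ be the indicator matrix of the level-$k$ entries of $W$. With probability $1-o(1)$ no entry has a higher level. In that case $X=a_k(A-I)+E$ with $|E_{ij}|\le a_{k-1}+1$.

View $A$ as a directed graph. Consider the event that some vertex $i$ has a loop and no other incident edge, and that the rest of the graph is acyclic. The expected number of cycles of length $j$ is at most $2^{-j}/j$. The events for different $i$ are disjoint, so the probability is at least

$$\frac12\Big(1-\frac1{2d}\Big)^{2d-2}(1-\log2)>0.056.$$

On this event $0\le X_{ii}\le1/d$, and the other entries in row and column $i$ are bounded by $a_{k-1}+1$. The matrix $A-I$ is invertible on the remaining indices, so the corresponding block of $X$ has an inverse that tends to zero uniformly as $a_k\to\infty$. Choose $a_k$ large in terms of $a_{k-1}$ and $n_k$. The Schur complement at position $(i,i)$ then has modulus at most $2/d$, and hence $\sigma_{\min}(X)\le2/d$. ∎
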